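\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\newenvironment{myproof}{\begin{proof}}{\qed\end{proof}}

\title{Covariance Matrix Adaptation in $(1,\lambda)$-ES Linear Optimization: Success under One Constraint, Failure under Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An evolution strategy that adapts only its step-size and resamples unfeasible points can converge prematurely on a linear function with one linear constraint. Since a covariance matrix acts as a change of the constraint angle, covariance matrix adaptation has been proposed as the remedy. We settle this proposal for the $(1,\lambda)$-ES with the basic rank-one update. Under one constraint the remedy works: for every $\lambda\ge3$ and every learning rate $c\le1/50$, the fitness almost surely diverges geometrically, at a rate of at least $c/14$, whatever the angle, the dimension and the initial state. Under two constraints it fails: for every $\lambda\ge2$, every $c\in(0,1)$ and every initial state, the fitness converges to a non-optimal value with positive probability. The failure occurs on every full-dimensional linear program whose objective and facet normals span at least three dimensions, for instance for every nonzero linear function on a cube. Both results rest on the transience of the Markov chain that carries the constraint angle.
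\end{abstract}

\section{Introduction}

Resampling is the simplest way for an Evolution Strategy (ES) to handle constraints: a candidate solution is drawn again until it is feasible. The basic test of this method is a linear function with one linear constraint whose gradient makes an angle $\theta$ with that of the function. The problem has no optimum, and an ES solves it by making the fitness diverge.

With a constant step-size the $(1,\lambda)$-ES passes this test \cite{arnold11,cah14}. With an adaptive step-size it need not. Arnold found, using approximate models, that cumulative step-size adaptation \cite{arnold11} and self-adaptation \cite{arnold12} converge prematurely when $\theta$ is small. Chotard, Auger and Hansen \cite{cah14,cah15} gave a Markov-chain analysis of the first of these rules. Their simulations indicate that no fixed choice of its parameters works for all $\theta$.

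Chotard and Hole\v{n}a \cite{ch14} extended the constant step-size analysis to general step distributions. In doing so they observed that changing the covariance matrix amounts to changing $\theta$ \cite[Lemma~3]{ch14}. For this reason it is suggested in \cite{cah14,cah15} that an ES which \emph{adapts} its covariance matrix could open the angle by itself and escape premature convergence. To our knowledge this has been neither proved nor refuted. Constrained versions of the CMA-ES \cite{ho01} have been evaluated experimentally \cite{ah12,sbh18}, and resampling is recommended when the optimum is not too close to the boundary \cite{tutorial}. Convergence proofs with full covariance adaptation concern unconstrained ellipsoidal functions \cite{gissler24,ka26}; see \cite{gissler26} for a recent overview.

Our aim is to answer the question for the basic form of covariance matrix adaptation, the rank-one update with a constant learning rate $c$. This update adapts both the scale and the shape of the steps. We use no evolution path and no separate step-size. The population is finite and no approximation is made. The answer has two parts.
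\begin{itemize}
\item With one constraint, a single choice of parameters solves the problem for all angles (Theorem~\ref{th:one}). A small angle is opened in $O(\ln(1/\theta)/c)$ expected iterations.
\item With two constraints, no choice of parameters solves the problem almost surely, whatever the angles. On a polyhedron, the algorithm can be trapped near any relative interior point of a face of codimension two along which the fitness can still be improved (Theorem~\ref{th:two}).
\end{itemize}

Informally, the success causes the failure. Under one constraint the angle does not settle at $\pi/2$, as was envisaged in \cite{cah14,cah15}. It tends to $\pi$, so the search distribution becomes a needle and leaves the constraint. With two constraints the needle bounces from one to the other. Selection then rarely acts on its short axes, which shrink by random drift, and the distribution collapses onto a plane that misses the direction of improvement. This recalls the jamming of feasible-direction methods \cite{wolfe72}, although here the objective is linear and the cause is sampling noise.

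Section~\ref{sec:setting} defines the algorithm, and Section~\ref{sec:steps} gives the estimates on the steps that we need. Section~\ref{sec:one} treats one constraint and Section~\ref{sec:two} treats several. Section~\ref{sec:disc} discusses the scope of the results.

\subsection*{Notations}
We write $[i..j]$ for the integers from $i$ to $j$, $[x]_i$ for the $i$-th coordinate of $x$, $x\cdot y$ for the scalar product and $a_+=\max(a,0)$. The variables $\Nl,\Nl'$ are standard normal and independent of everything else. Their density is $\varphi$ and their distribution function is $\Phi$. A \emph{form} is a linear map to $\R$. The letter $b$ denotes a positive constant that depends only on $n,\lambda,c$ and may change from line to line. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

\section{The problem and the algorithm}\label{sec:setting}

We maximize a nonzero form $f$ on a closed convex polyhedron $K\subset\R^n$ with nonempty interior. The parameters are an integer $\lambda\ge2$ and a learning rate $c\in(0,1)$. The state at iteration $t$ is a parent $X_t\in K$ and a positive definite matrix $C_t$. We write $\F_t$ for the history up to this state.

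For each $j\in[1..\lambda]$, independent standard normal vectors are drawn until one of them, the feasible step $M_t^j$, gives a point $Y_t^j=X_t+C_t^{1/2}M_t^j$ in $K$. With $\star$ the index maximizing $f(Y_t^j)$, the update is
\begin{equation}\label{eq:alg}
X_{t+1}=Y_t^\star,\qquad C_{t+1}=(1-c)C_t+c\,(X_{t+1}-X_t)(X_{t+1}-X_t)^\top .
\end{equation}
The law of this process is equivariant under invertible affine changes of coordinates. If $f$ and the constraints involve only the first $k$ coordinates, then these coordinates of $X_t$ and the corresponding block of $C_t$ follow the same algorithm in $\R^k$.

For forms $h,h'$ we put $\langle h,h'\rangle_t=\nabla h^\top C_t\nabla h'$ and $|h|_t^2=\langle h,h\rangle_t$. Take linearly independent forms $h_1,\dots,h_k$, and let $d_{j,t}$ be the $|\cdot|_t$-distance from $h_j$ to the span of its predecessors. Orthonormalize the forms in this order for $\langle\cdot,\cdot\rangle_t$, and let $z_1,\dots,z_k$ be the values of the resulting forms at $X_{t+1}-X_t$. Set
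\[
q_j=1-c+c(z_1^2+\dots+z_j^2),\qquad q_0=1-c .
\]
The update \eqref{eq:alg} multiplies the Gram determinant of $h_1,\dots,h_j$ by $(1-c)^{j-1}q_j$. Hence
\begin{equation}\label{eq:gram}
d_{j,t+1}^2/d_{j,t}^2=(1-c)\,q_j/q_{j-1}.
\end{equation}
In particular $\sqrt{1-c}\le d_{j,t+1}/d_{j,t}\le Z_t$, where $Z_t:=1+\max_j\|M_t^j\|$.

\section{Estimates on the feasible and selected steps}\label{sec:steps}

We first show that resampling cannot produce long steps, however small the probability of feasibility. A quantity computed from iterations $t,\dots,t+T-1$, for a fixed $T$, is called \emph{tame} if its absolute value is at most a fixed multiple of $Z_t+\dots+Z_{t+T-1}$.

\begin{lemma}\label{lm:tame}
Given $\F_t$, the norm of a feasible step is stochastically smaller than the norm of a standard normal vector, and $X_{t+1}$ has a positive density on the interior of $K$. Consequently a tame quantity $\xi$ has exponential moments of all orders, bounded uniformly in the state. For each $\gamma>0$ there is $\zeta=\zeta(a)<1$, for all small $a>0$, such that
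\begin{equation}\label{eq:exp}
\E(\xi\mid\F_t)\le-\gamma\quad\Longrightarrow\quad\E(e^{a\xi}\mid\F_t)\le\zeta .
\end{equation}
\end{lemma}

\begin{myproof}
The feasible steps form a convex set containing $0$. Given its direction, a feasible step therefore has the length of a standard normal vector conditioned on an interval starting at $0$. This proves the first claim. If $p$ is the density of $Y_t^1$, then $X_{t+1}$ has density $\lambda p(x)\Pr(f(Y_t^1)<f(x)\mid\F_t)^{\lambda-1}$, which is positive in the interior of $K$. Finally \eqref{eq:exp} follows, as in \cite{hajek82}, from $e^{a\xi}\le1+a\xi+a^2e^{|\xi|}$ for $0\le a\le1$.
\end{myproof}

When all the relevant forms are nearly parallel, selection is essentially one-dimensional. For an interval $I\ni0$ of positive length, let $w_I$ be the maximum of $\lambda$ independent standard normal variables, each conditioned to lie in $I$.

\begin{lemma}\label{lm:w}
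Let $\lambda\ge2$.
\begin{enumerate}
\item[(i)] If $I=(-\infty,\delta]$ with $0\le\delta<\infty$, then $\E(w_I(\delta-w_I))\ge-1/\lambda$.
\item[(ii)] If $\sup I=\infty$, then $|w_I|$ is stochastically larger than $|\Nl|$.
\item[(iii)] There are $\alpha,\beta>0$, depending only on $\lambda$, such that $\E(w_I^2-\alpha w_I)\le1-\beta$ for all $I$.
\item[(iv)] If $\lambda\ge3$, $c\le1/50$ and $\sup I\ge3$, then $\E\ln(1-c+cw_I^2)\ge0.15\,c$.
\end{enumerate}
\end{lemma}

\begin{myproof}
We write $w=w_I$.

(i) The density $p$ of $w$ satisfies $p'(x)=p(x)(-x+(\lambda-1)\varphi(x)/\Phi(x))$ for $x<\delta$, and $\int_{-\infty}^\delta(\delta-x)p'(x)\,dx=1$. By concavity of $\ln\Phi$,
\[
1+\E(w(\delta-w))=(\lambda-1)\,\E\Big((\delta-w)\frac{\varphi(w)}{\Phi(w)}\Big)\ge(\lambda-1)\,\E\ln\frac{\Phi(\delta)}{\Phi(w)} .
\]
The last expectation is $1/\lambda$, because $\Phi(w)/\Phi(\delta)$ is the maximum of $\lambda$ independent uniform variables.

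(ii) Let $-\delta=\inf I$, $x>0$ and $p=\Phi(-x)$. Let $a$ and $a'$ be the values at $x$ and $-x$ of the distribution function of one conditioned sample, so that $\Pr(|w|\le x)=a^\lambda-a'^\lambda$. We have $a'\le a\le1-a'$, hence $a(1-a)\ge a'(1-a')$, and so $a^\lambda-a'^\lambda$ is nonincreasing in $\lambda$. Put $m=\min(p,\Phi(-\delta))$. Then
\[
a^2-a'^2\le(1-2p)\frac{1-2m}{(1-m)^2}\le1-2p=\Pr(|\Nl|\le x).
\]
The first inequality is an equality for $x\le\delta$. For $x>\delta$ it follows from $a'=0$ and $a\le(1-2p)/(1-p)$.

(iii) Let $p$ be the probability that one conditioned sample is negative. Given its sign, the absolute value of a sample is stochastically smaller than $|\Nl|$. Bounding a maximum by a sum gives
\[
\E\big(w(w-\alpha)\ind_{w>\alpha}\big)\le2\lambda(1-p)\int_\alpha^\infty x(x-\alpha)\varphi(x)\,dx=(1-p)\,2\lambda\Phi(-\alpha).
\]
Given $w<0$, the variable $|w|$ is stochastically smaller than $|w_{(-\infty,0]}|$, whose second moment is at most $1/\lambda$ by (i). Thus
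\[
\E\big((w^2-\alpha w)\ind_{w<0}\big)\le p^\lambda\big(1/\lambda+\alpha/\sqrt\lambda\big).
\]
Since $x^2-\alpha x\le0$ on $[0,\alpha]$ and $1-p+p^\lambda\le1$, it suffices to make both $2\lambda\Phi(-\alpha)$ and $1/\lambda+\alpha/\sqrt\lambda$ smaller than $1$. At $\alpha_0=\sqrt\lambda-1/\sqrt\lambda$ the second equals $1$. The first is below $0.96$, $0.75$, $0.54$, $0.37$ for $\lambda=2,3,4,5$, and is at most $\lambda e^{1-\lambda/2}<1$ for $\lambda\ge6$. Any $\alpha$ slightly smaller than $\alpha_0$ works.

(iv) The variable $w_I$ increases stochastically with $\lambda$ and with both endpoints of $I$. So it suffices to bound $\E\ln(1+c\xi)$, where $\xi=W_+^2-1$ conditioned on $W\le3$, and $W$ is the maximum of three standard normal variables. The density of $W$ is at most $3\varphi$, and classically $\E W^2=1+\sqrt3/(2\pi)$. By (i), $\E(W^2\ind_{W<0})\le1/24$. Hence
\[
\E\xi\ge\frac{\sqrt3}{2\pi}-\frac1{24}-3\big(3\varphi(3)+\Phi(-3)\big)>0.19,\qquad
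\E\xi^2\le\frac{1/8+3}{\Phi(3)^3}<3.2 .
\]
For $x\ge-c$ we have $\ln(1+x)\ge x-x^2/(2(1-c))$. Therefore $\E\ln(1+c\xi)\ge c\,(0.19-1.6/49)>0.15\,c$.
\end{myproof}

\section{Geometric divergence under one constraint}\label{sec:one}

In this section $K=\{g\le0\}$, where the forms $f$ and $g$ are linearly independent. By Section~\ref{sec:setting} we may take $n=2$, so no constant depends on $n$. Following \cite{arnold11,ch14}, we consider the normalized distance to the constraint and the constraint angle in the current metric,
\[
\delta_t=-\frac{g(X_t)}{|g|_t},\qquad\cos\theta_t=\frac{\langle f,g\rangle_t}{|f|_t\,|g|_t},\qquad\theta_t\in(0,\pi).
\]
We put $\kappa_t=\cot\theta_t$ and $y_t=\arsinh\kappa_t=\ln\cot(\theta_t/2)$.

Orthonormalizing $(g,f)$ gives each step two coordinates $(u,v)$. The step changes $g$ by $|g|_t\,u$ and $f$ by $|f|_t(u\cos\theta_t+v\sin\theta_t)$. For a feasible step, $u$ is standard normal conditioned on $u\le\delta_t$, and $v$ is an independent standard normal variable. Let $(u,v)$ now be the selected step, with $q_1=1-c+cu^2$ and $q_2=q_1+cv^2$. Since $\kappa_t$ is $\langle f,g\rangle_t$ divided by the square root of the Gram determinant, \eqref{eq:alg} gives
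\begin{equation}\label{eq:chain}
\delta_{t+1}=\frac{\delta_t-u}{\sqrt{q_1}},\qquad\kappa_{t+1}=\frac{\kappa_tq_1+cuv}{\sqrt{(1-c)q_2}} .
\end{equation}
Thus $(\delta_t,y_t)$ is a homogeneous Markov chain. We also allow $\delta_t\equiv\infty$, which describes the angle between $f$ and $g$ when there is no constraint. Define
\[
\psi(u,v)=\ln q_1-\tfrac12\ln\big((1-c)q_2\big).
\]

\begin{lemma}\label{lm:limit}
The increments of $y_t$, and of $\ln(1+c\delta_t^2)$ for finite $\delta_t$, are tame. As $y_t\to\pm\infty$, the increment $y_{t+1}-y_t$ tends to $\pm\psi(u,v)$ locally uniformly in $(u,v)$. Uniformly in $\delta_t=\delta\in[0,\infty]$, the total variation distance from the selected step to $(w_{(-\infty,\delta]},\Nl)$ tends to $0$ as $y_t\to+\infty$. Its distance to $(-w_{[-\delta,\infty)},\Nl)$ tends to $0$ as $y_t\to-\infty$.
\end{lemma}

\begin{myproof}
The functions $\arsinh x$ and $\ln(1+cx^2)$ are $1$-Lipschitz, and they change by at most $2|\ln a|$ when $x$ is multiplied by $a>0$. With \eqref{eq:chain} and $c|uv|/\sqrt{q_2}\le|u|$, this gives tameness. The limit of the increment is read off \eqref{eq:chain}. The $u$-coordinates of the feasible steps are independent and have densities bounded by $1$. So, outside an event of probability $O(|\tan\theta_t|)$, the selected step is the one maximizing $u\cos\theta_t$.
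\end{myproof}

The next proposition shows that the angle is transient. It holds for all parameters and is used for both theorems.

\begin{proposition}\label{pr:escape}
Let $\lambda\ge2$ and $c\in(0,1)$. For each $y>0$ there is $p>0$ such that, from every state with $y_0\le y$ and $\delta_0\in[0,\infty]$,
\[
\Pr\Big(y_t<-y\text{ for all }t\ge1,\text{ and }\limsup_{t\to\infty}y_t/t<0\Big)\ge p .
\]
Consequently, for each $\eps>0$ the expected number of iterations with $\sin\theta_t\ge\eps$ is at most a constant $B(\eps)$ that does not depend on the initial state.
\end{proposition}

\begin{myproof}
The function $\psi$ increases with $|u|$. By Lemma~\ref{lm:w}(ii), and then by the symmetry between $\Nl$ and $\Nl'$,
\[
\E\psi(-w_{[-\delta,\infty)},\Nl)\ge\E\psi(\Nl',\Nl)
=\frac12\,\E\ln\frac{(1-c+c\Nl'^2)(1-c+c\Nl^2)}{(1-c)(1-c+c\Nl'^2+c\Nl^2)} .
\]
This is positive, as the numerator exceeds the denominator by $c^2\Nl^2\Nl'^2$. By Lemma~\ref{lm:limit}, the drift of $y_t$ is below a negative constant when $y_t$ is sufficiently negative. We may enlarge $y$, so by \eqref{eq:exp} we may assume that
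\[
\E(e^{ay_{t+1}}\mid\F_t)\le\zeta e^{ay_t}\qquad\text{whenever }y_t<-y .
\]
Start from $y_0\le-y':=-y-(\ln2)/a$. The process $\zeta^{-t}e^{ay_t}$, stopped when $y_t\ge-y$, is a nonnegative supermartingale. It is stopped with probability at most $1/2$. It is almost surely bounded, so $\limsup y_t/t<0$ when it is not stopped.

It remains to pass from $y_0\le y$ to $y_1\le-y'$. By \eqref{eq:chain},
\[
\kappa_1\le\frac{q_1\sinh y+cuv}{\sqrt{(1-c)q_2}} .
\]
As $v\to+\infty$ the right side tends to $u\sqrt{c/(1-c)}$. It is therefore below $-\sinh y'$ on some nonempty open subset of $\{u<0\}$. This set is feasible for every $\delta_0$. All $\lambda$ feasible steps fall in it with probability at least the $\lambda$-th power of its Gaussian measure. This proves the first claim.

Each visit to $[-y,y]$ is thus the last one with conditional probability at least $p$. Since $\sin\theta_t=1/\cosh y_t$, the second claim follows.
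\end{myproof}

We now show that small angles are repelling, and deduce divergence.

\begin{theorem}\label{th:one}
Let $\lambda\ge3$ and $c\le1/50$, and let algorithm \eqref{eq:alg} maximize $f$ on $\{g\le0\}$, with $f$ and $g$ linearly independent. There is $\theta^*>0$, depending only on $\lambda$ and $c$, such that from every initial state the first time $\tau$ with $\theta_t\ge\theta^*$ satisfies
\begin{equation}\label{eq:time}
\E\tau\le\frac{1000}{c}\Big(\ln\frac{\pi}{\theta_0}+\ln(1+\delta_0^2)\Big).
\end{equation}
Almost surely $\theta_t\to\pi$, $f(X_t)\to+\infty$ and
\begin{equation}\label{eq:rate}
\liminf_{t\to\infty}\frac1t\ln f(X_t)\ge\frac c{14}.
\end{equation}
\end{theorem}

\begin{myproof}
\emph{Opening the angle.} Let $k=1.3+c$ and $U_t=2(y_t)_++k\ln(1+c\delta_t^2)$. We compute the drift of $U_t$ at $\delta_t=\delta$ in the limit $y_t\to+\infty$. By Lemma~\ref{lm:limit} this limit is uniform in $\delta$, and is obtained by taking $u=w_{(-\infty,\delta]}$ and $v=\Nl$. Put $L=\E\ln q_1$ and $\bar c=c/(1-c)$. From \eqref{eq:chain},
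\[
1+c\delta_{t+1}^2=\frac{1+c\delta^2-c\,(1+2u(\delta-u))}{q_1}.
\]
By Lemma~\ref{lm:w}(i), the drift of $\ln(1+c\delta_t^2)$ is at most $-L-c/(3(1+c\delta^2))$.

Next, $2\psi=\ln q_1-\ln(1-c)-\ln(1+cv^2/q_1)$. We use $-\ln(1-c)\le c+\bar c^2/2$, the bound $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and $1/q_1\ge1-\ln q_1$. They give $\E(2\psi)\le(1+c)L+2\bar c^2$. As $2\bar c^2\le0.042\,c$, the limiting drift of $U_t$ is at most
\[
-0.3\,L+0.042\,c-\frac{1.3\,c}{3(1+c\delta^2)} .
\]
For $\delta\ge3$ this is at most $-0.003\,c$ by Lemma~\ref{lm:w}(iv). For $\delta\le3$ we have $L\ge-\bar c$ and $1+c\delta^2\le1.18$, so it is at most $(0.307+0.042-0.367)c=-0.018\,c$.

Hence there is $y^*>0$ such that $U_t$ has drift at most $-c/500$ whenever $y_t>y^*$. Let $\theta^*$ be the corresponding angle. Since $U_t\ge0$, optional stopping gives $\E\tau\le500\,U_0/c$, which implies \eqref{eq:time}. In particular $y_t\le y^*$ infinitely often. Proposition~\ref{pr:escape} and L\'evy's zero-one law then give $\limsup y_t/t<0$ almost surely. So $\theta_t\to\pi$, and $\kappa_t\to-\infty$ exponentially fast.

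\emph{Divergence.} All statements below hold almost surely. Put $A_t=|g|_t$, so that $\ln A_{t+1}-\ln A_t=\frac12\ln q_1$. By Lemmas~\ref{lm:limit} and~\ref{lm:w}(iv), the conditional mean of this increment is eventually larger than $c/14$. The increments have bounded conditional variances. The strong law for martingales gives
\begin{equation}\label{eq:A}
\ln A_t-\ln A_j\ge(t-j)\,c/14-o(t)\qquad\text{uniformly in }j\in[0..t].
\end{equation}
Let $\nu_t=\langle f,g\rangle_t/A_t^2$, which has the sign of $\kappa_t$. For large $t$,
\[
\nu_{t+1}=\nu_t\Big(1+\frac{cuv}{\kappa_tq_1}\Big),\qquad f(X_{t+1}-X_t)=\nu_tA_t\Big(u+\frac v{\kappa_t}\Big).
\]
By Lemma~\ref{lm:tame} and the Borel--Cantelli lemma, $Z_t=O(t)$. So $\nu_t$ converges exponentially fast to some $\nu<0$, and $(f-\nu g)(X_{t+1}-X_t)=O(A_te^{-\rho t})$ for some $\rho>0$. Summing and using \eqref{eq:A}, we get
\[
f(X_t)=|\nu|\,|g(X_t)|+O(A_te^{-\rho't})\qquad\text{for some }\rho'>0 .
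\]
Finally $|g(X_{t+1})|=A_t(\delta_t-u)$ and $\Pr(\delta_t-u\le t^{-2}\mid\F_t)\le\lambda t^{-2}$. By Borel--Cantelli again, $|g(X_t)|\ge A_te^{-o(t)}$. Together with \eqref{eq:A} for $j=0$, this proves \eqref{eq:rate}.
\end{myproof}

The condition $\lambda\ge3$ cannot be dropped. For $\lambda=2$ without constraint, the even part of the density of the selected step is the standard normal density. For each form $h$, every iteration then multiplies $\E|h|_t$ by $\E\sqrt{1-c+c\Nl^2}<1$. The total length of all sampled displacements has expectation at most $b\sqrt{\tr C_0}$. If $g(X_0)<0$ and $C_0$ is small, then with high probability the algorithm converges without ever meeting the constraint.

\section{Premature convergence under two or more constraints}\label{sec:two}

From now on $\lambda\ge2$ and $c\in(0,1)$ are arbitrary, and $n\ge3$. We first study the problem
\begin{equation}\label{eq:wedge}
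\text{maximize }f(x)=[x]_1+[x]_2+[x]_3\quad\text{subject to }[x]_1\le0,\ [x]_2\le0 .
\end{equation}
Every problem with two linear constraints in which the three gradients are linearly independent takes this shape in suitable affine coordinates. The fitness is unbounded along the third axis.

Write $\bar x=([x]_1,[x]_2)$, and call a form \emph{planar} if it depends only on $\bar x$. Let $G_t$ be the upper left $2\times2$ block of $C_t$. For $i\in[3..n]$, define $\mu_t^i\in\R^2$ by requiring that
\[
h_t^i(x)=[x]_i-\mu_t^i\cdot\bar x
\]
be $\langle\cdot,\cdot\rangle_t$-orthogonal to the planar forms. With $\mu_t=(1,1)+\mu_t^3$ we have $f(x)=\mu_t\cdot\bar x+h_t^3(x)$. We will show that the forms $h_t^i$ and their values at $X_t$ can freeze, which confines the search near a plane on whose feasible part $f$ is bounded above. Dropping the index $t$, put
\begin{gather*}
s=|f|,\qquad D^i=|h^i|,\qquad\Lambda=\sqrt{\tr G},\qquad\omega=\sqrt{\det G}/\Lambda,\\
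r=\max\Big(1,\sqrt{\bar X^\top G^{-1}\bar X}\Big),\qquad\eta=\frac{\|\bar X\|}{rs}.
\end{gather*}
Here $\Lambda$ and $\omega$ measure the long and the short axis of $G$. The number $r$ is the normalized distance to the set $\{\bar x=0\}$ where the constraints meet, and $\eta$ measures the slope of $f$ towards that set. We call
\[
\frac{\Lambda}{rs},\qquad\frac{D^i}{\omega},\qquad rD^i\qquad(i\in[3..n])
\]
the \emph{potentials}, and write $\Pi$ for their sum.

The increments of the logarithms of $s,D^i,\Lambda,\omega$ are tame by \eqref{eq:gram}. So are those of $\ln r$: in coordinates where $G_t$ is the identity, $\bar X_t$ moves by at most $Z_t$, and $G_{t+1}$ has its eigenvalues in $[1-c,Z_t^2]$. The logarithms of the potentials therefore have tame increments.

The smallest eigenvalue of $G$ is at least $\omega^2$. Hence a planar form $\ell(x)=a\cdot\bar x$ satisfies
\begin{equation}\label{eq:planar}
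\|a\|\le|\ell|_t/\omega_t,\qquad|\ell(X_t)|\le r_t\,|\ell|_t .
\end{equation}
The planar form $h_t^i-h_{t+1}^i$ is an orthogonal projection of $h_t^i$ for $\langle\cdot,\cdot\rangle_{t+1}$. Its norm at time $t+1$ is thus at most $|h_t^i|_{t+1}\le Z_tD_t^i\le bZ_tD_{t+1}^i$. With \eqref{eq:planar} we obtain, for all $i$ and $j$,
\begin{equation}\label{eq:move}
\|\mu_{t+1}^i-\mu_t^i\|+|(h_{t+1}^i-h_t^i)(X_{t+1})|+|h_t^i(Y_t^j-X_t)|\le bZ_t\Pi_{t+1}.
\end{equation}

A state is \emph{admissible} if $\Pi<1/3$ and $\|\mu^i\|\le1/2$ for all $i$. Since $s^2=\mu^\top G\mu+(D^3)^2$, an admissible state satisfies
\begin{equation}\label{eq:adm}
\omega/2\le s\le3\Lambda,\qquad1/r\le3\Pi<1,\qquad D^3\le\omega\le\|\bar X\|/r .
\end{equation}
Both coordinates of $\mu$ are then at least $1/2$, so
\begin{equation}\label{eq:gap}
h^3(x)-f(x)=-\mu\cdot\bar x\ge\|\bar x\|/2\qquad\text{for all feasible }x .
\end{equation}

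When $\eta$ is small, selection acts in a single direction and the other directions shrink at different rates. The next lemma expresses this. The computation at its end is the one that separates the Lyapunov exponents of isotropic random matrix products \cite{newman86}.

\begin{lemma}\label{lm:needle}
There are $\eps_1,\gamma>0$ with the following property. In every admissible state with $\Pi_t\le\eps_1$ and $\eta_t<\eps_1$, every potential $P$ satisfies
\[
\E\big(\ln(P_{t+1}/P_t)\mid\F_t\big)\le-\gamma .
\]
Moreover $w=f(X_{t+1}-X_t)/s_t$ satisfies $\E(w^2-\alpha w\mid\F_t)\le1-\beta/2$, with $\alpha,\beta$ from Lemma~\ref{lm:w}(iii).
\end{lemma}

\begin{myproof}
We consider an arbitrary sequence of admissible states with $\Pi\to0$ and $\eta\to0$, and obtain limiting bounds that do not depend on the sequence. By \eqref{eq:adm}, $r\to\infty$.

\emph{Feasible steps.} Write $G=ee^\top+\bar X\bar X^\top/r^2$ with $e\in\R^2$ and $\mu\cdot e\ge0$. We give a displacement $x$ the coordinates $z_1,\dots,z_n$ defined by
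\[
\bar x=z_1e+z_2\bar X/r,\qquad h^i(x)=D^iz_i\quad(i\ge3).
\]
Before resampling, each $z_i$ is standard normal, and $z_1$, $z_2$ and $(z_3,\dots,z_n)$ are independent.

Let $I$ be the set of $u\in\R$ for which both coordinates of $\bar X+ue$ are nonpositive. It is an interval containing $0$. If it is bounded, its length is
\[
\frac{|[X]_1|}{|[e]_1|}+\frac{|[X]_2|}{|[e]_2|}\ge\frac{\|\bar X\|}{\Lambda}.
\]
Let $\iota$ be the minimum of $1$ and the length of $I$. Then
\begin{equation}\label{eq:iota}
\eta/\iota\le\max\big(\eta,\Lambda/(rs)\big)\to0 .
\end{equation}
On $\{z_2>-r\}$, a step is feasible exactly when $u:=z_1/(1+z_2/r)$ belongs to $I$. There the density of $(u,z_2)$ for a feasible step is proportional to
\[
(1+z_2/r)\,\varphi\big(u(1+z_2/r)\big)\,\varphi(z_2)\,\ind_I(u).
\]
The ratio of this expression to $\varphi(u)\varphi(z_2)$ tends to $1$ uniformly on bounded subsets of $I\times\R$. The law of $(u,z_2)$ is tight by Lemma~\ref{lm:tame}, and so is the normal law conditioned on $I$. Hence, up to $o(1)$ in total variation, $u$ is standard normal conditioned on $I$, and $(z_2,\dots,z_n)$ is independent of $u$ and has its original law. Under this law $u/\iota$ is tight, and its density is at most $\varphi(0)/\varphi(1)$.

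\emph{Selection.} The normalized fitness of a step is
\[
\frac{f(x)}s=\frac{\mu\cdot e}{s}\,z_1+\frac{\mu\cdot\bar X}{rs}\,z_2+\frac{D^3}{s}\,z_3 .
\]
The squares of the three coefficients sum to $1$. By \eqref{eq:adm} and \eqref{eq:iota} the last two coefficients are $O(\eta)=o(\iota)$. So $f(x)/s=u+o_P(\iota)$, and with probability tending to $1$ the selected step is the one with the largest $u$. We may therefore couple the selected step so that $z_1=w_I+o_P(1)$ and $w=w_I+o_P(1)$, while $(z_2,\dots,z_n)$ agrees, with probability tending to $1$, with a vector that has the original law and is independent of $w_I$. The claim on $w$ follows from Lemma~\ref{lm:w}(iii) and uniform integrability.

\emph{Increments.} We mark the next state by a prime. We have $\Lambda^2=\|e\|^2+\|\bar X\|^2/r^2$ and $\|\bar X\|/(r\Lambda)\le3\eta\to0$. Hence both $s'^2/s^2$ and $\Lambda'^2/\Lambda^2$ equal $q_1+o_P(1)$. By \eqref{eq:gram},
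\[
\det G'/\det G=(1-c)q_2,\qquad\big((D^i)'/D^i\big)^2=(1-c)(1+cz_i^2/q_2).
\]
In the basis $(e,\bar X/r)$ we have $\bar X'=(z_1,r+z_2)$, and the lower right entry of $G'^{-1}$ is $q_1/((1-c)q_2)$. Put
\[
N_2=\tfrac12\ln\big((1-c)(1+cz_2^2/q_1)\big),\qquad N_i=\tfrac12\ln\big((1-c)(1+cz_i^2/q_2)\big)\quad(i\ge3).
\]
Up to $o_P(1)$, the increments of $\ln\omega$ and $\ln r$ are then $N_2$ and $-N_2$. The logarithms of $\Lambda/(rs)$, $D^i/\omega$ and $rD^i$ thus have increments $N_2$, $N_i-N_2$ and $N_i-N_2$, again up to $o_P(1)$.

By tameness it remains to bound their means when $z_1=w_I$ and $z_2,z_i$ are independent standard normal variables. Since $q_1\ge1-c$, Jensen's inequality gives $\E N_2\le\frac12\E\ln(1-c+c\Nl^2)<0$. Replacing $z_2$ by $z_i$ in the mean of $N_2$ gives
\[
\E(N_i-N_2\mid z_1)=\frac12\,\E\Big(\ln\frac{1+cz_i^2/q_2}{1+cz_i^2/q_1}\ \Big|\ z_1\Big).
\]
As $q_2>q_1$ almost surely, this is a strictly negative continuous function of $z_1$. The family of all $w_I$ is tight, so its mean is below a negative constant independent of $I$.
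\end{myproof}

Iterations in which $\eta$ is not small could repair the covariance matrix. Proposition~\ref{pr:escape} implies that there are too few of them.

\begin{lemma}\label{lm:rare}
Fix $\eps>0$ and $T\ge1$. Along any sequence of initial states with $\|\mu_0^i\|\le1/4$ for all $i$ and $\Pi_0\to0$, we have $\max_{t\le T}\Pi_t=o_P(1)$, the states up to time $T$ are admissible with probability tending to $1$, and
\[
\limsup\,\E\,\#\{t<T:\eta_t\ge\eps\}\le B(\eps/3).
\]
\end{lemma}

\begin{myproof}
The first two claims follow from tameness and \eqref{eq:move}. For the third we apply the strong Markov property at the first time with $\eta_t\ge\eps$. It then suffices to prove the bound along sequences of admissible initial states with $\Pi_0\to0$ and $\eta_0\ge\eps$.

For such states $\|\bar X_0\|/\Lambda_0\ge\eps/\Pi_0\to\infty$. By symmetry we may assume $|[X_0]_2|\ge|[X_0]_1|$. The normalized distance to the second constraint then tends to infinity, and we delete that constraint. There are two cases for the first one.
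\begin{itemize}
\item If its normalized distance is at most $\sqrt{r_0}$, we keep it and put $g(x)=[x]_1$.
\item Otherwise we delete it too, and let $g$ be a nonzero planar form with $g(X_0)=0$.
\end{itemize}
Run the algorithm on the reduced problem with the same samples. Each sample is feasible for it with probability at least $1/2$. So in $T$ iterations it draws $O_P(1)$ points, all within distance $O_P(1)$ of $X_0$ in the metric $C_0^{-1}$. With probability tending to $1$ none of them violates a deleted constraint, and the two runs agree up to time $T$. In the reduced run, the angle $\theta_t$ between $f$ and $g$ follows the chain \eqref{eq:chain}, with $\delta_t\equiv\infty$ in the second case.

Let $\nu_tg$ be the orthogonal projection of $f$ on $g$ at time $t$, so that $|\nu_t|\le s_t/|g|_t$. The form $f-h_0^3-\nu_tg$ is planar, and its norm is at most $s_t\sin\theta_t+|h_0^3|_t$. We use \eqref{eq:gap} for the initial state, then \eqref{eq:planar}, and divide by $r_ts_t$:
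\[
\frac{\eta_t}2\le\frac{|(f-h_0^3)(X_t)|}{r_ts_t}\le\sin\theta_t+\frac{|h_0^3|_t}{s_t}+\frac{|g(X_t)|}{|g|_t\,r_t}.
\]
For $t<T$ the last two terms are $O_P(D_0^3/s_0)$ and $O_P(r_0^{-1/2})$. Both are $o_P(1)$ by \eqref{eq:adm}. So with probability tending to $1$, every $t<T$ with $\eta_t\ge\eps$ has $\sin\theta_t\ge\eps/3$. Proposition~\ref{pr:escape} concludes the proof.
\end{myproof}

The bound in Lemma~\ref{lm:rare} does not depend on $T$. This makes the potentials decrease over long windows, and gives the trap.

\begin{proposition}\label{pr:trap}
Let algorithm \eqref{eq:alg} optimize problem \eqref{eq:wedge}. For every small $\eps>0$ there is $\eps'>0$ with the following property. If
\begin{equation}\label{eq:init}
\|X_0\|<\eps,\qquad s_0<\eps,\qquad\max_i\|\mu_0^i\|<\eps,\qquad\Pi_0<\eps',
\end{equation}
then with probability at least $1-b\sqrt\eps$ the sequence $f(X_t)$ converges and $\|Y_t^j\|\le b\sqrt\eps$ for all $t$ and $j$.
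\end{proposition}

\begin{myproof}
\emph{The potentials are summable.} The logarithm of a potential $P$ has drift at most $-\gamma$ in the states of Lemma~\ref{lm:needle}, and at most $b$ in all states. By Lemma~\ref{lm:rare}, when $\max_i\|\mu_0^i\|\le1/4$ and $\Pi_0\to0$,
\[
\E\ln(P_T/P_0)\le-\gamma T+(b+\gamma)B(\eps_1/3)+o(1).
\]
We can therefore fix $T$, and then $\eps_2>0$, so that this expectation is at most $-1$ for all initial states in
\[
\mathcal G=\{\Pi\le\eps_2,\ \max_i\|\mu^i\|\le1/4\}.
\]
By \eqref{eq:exp} there are $a\in(0,1]$ and $\zeta<1$ with $\E P_T^a\le\zeta P_0^a$ on $\mathcal G$, for every potential. Let $\tau$ be the first multiple of $T$ at which the state is outside $\mathcal G$. By induction, $\E(P_{kT}^a\ind_{\tau>kT})\le\zeta^kP_0^a$. Put
\[
S_t=\Pi_0+\sum_{j<t}Z_j\Pi_{j+1}.
\]
Tameness gives $\E(S_{(k+1)T}-S_{kT}\mid\F_{kT})\le b\Pi_{kT}$. Since $x\mapsto x^a$ is concave and subadditive, it follows that $\E S_\tau^a\le b\Pi_0^a$.

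We have $\Pi_t\le S_t$, and $\|\mu_t^i\|\le\eps+bS_t$ by \eqref{eq:move}. For small $\eps$, the inequality $S_\tau\le\eps$ thus forces $\tau=\infty$. If $\eps'$ is small enough, Markov's inequality gives
\begin{equation}\label{eq:S}
\Pr(S_\infty>\eps)\le\Pr(S_\tau>\eps)\le\eps .
\end{equation}

\emph{The changes of fitness are summable.} Let $\sigma$ be the first time with $S_t>\eps$. For $t<\sigma$ the state is admissible and $\Pi_t\le\eps_1$. Also $\sum_{t<\sigma}\Pi_t\le\eps$. Put
\[
\Delta_t=h_t^3(X_t)-f(X_t),\qquad V_t=s_t+\tfrac{c\alpha}2|\Delta_t| .
\]
Let $t<\sigma$ and $w=f(X_{t+1}-X_t)/s_t$. Then
\[
s_{t+1}=s_t\sqrt{1-c+cw^2}\le s_t+\tfrac c2s_t(w^2-1).
\]
By \eqref{eq:gap}, $(h_t^3-f)(X_{t+1})\ge0$. So \eqref{eq:move} gives $|\Delta_{t+1}|\le\Delta_t-s_tw+bZ_t\Pi_{t+1}$. Hence
\[
\E(V_{t+1}\mid\F_t)\le V_t+\tfrac c2s_t\big(\E(w^2-\alpha w\mid\F_t)-1\big)+b\Pi_t .
\]
If $\eta_t<\eps_1$, the factor in parentheses is at most $-\beta/2$ by Lemma~\ref{lm:needle}. Otherwise it is at most $b$, and \eqref{eq:adm} and \eqref{eq:gap} give
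\[
s_t\le\frac{\|\bar X_t\|}{\eps_1r_t}\le\frac{6\,\Pi_t\Delta_t}{\eps_1}\le b\Pi_tV_t .
\]
In both cases
\[
\E(V_{t+1}\mid\F_t)\le(1+b\Pi_t)V_t-\tfrac{c\beta}4s_t+b\Pi_t .
\]
As in \cite{rs71}, we divide by $\prod_{j\le t}(1+b\Pi_j)$, which is $\F_t$-measurable and lies in $[1,e^{b\eps}]$, and sum over $t<\sigma$. Since $V_t\ge0$ and $V_0\le b\eps$, we get $\E\sum_{t<\sigma}s_t\le b\eps$. By Lemma~\ref{lm:tame}, also $\E\sum_{t<\sigma}s_tZ_t\le b\eps$.

\emph{Conclusion.} By \eqref{eq:S} and Markov's inequality, with probability at least $1-b\sqrt\eps$ we have both $S_\infty\le\eps$ and $\sum_ts_tZ_t\le\sqrt\eps$. On this event $f(X_t)$ converges and $|f(Y_t^j)|\le b\sqrt\eps$ for all $t,j$. By \eqref{eq:move}, $\|\mu_t^i\|$ and $|h_t^i(Y_t^j)|$ are at most $b\eps$. Now \eqref{eq:gap} gives $\|\bar Y_t^j\|\le b\sqrt\eps$. The other coordinates are bounded through $[x]_i=h_t^i(x)+\mu_t^i\cdot\bar x$.
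\end{myproof}

Condition \eqref{eq:init} defines an open set of states. For all small $d>0$ this set contains
\begin{equation}\label{eq:target}
X^*=(-d,-d,0,\dots,0),\qquad C^*=\diag(d^4,d^4,d^6,\dots,d^6),
\end{equation}
since there $\mu^i=0$ and every potential is $O(d)$. As the trap is local, it exists on general polyhedra too.

\begin{theorem}\label{th:two}
Let $\lambda\ge2$ and $c\in(0,1)$, and let algorithm \eqref{eq:alg} maximize $f$ on $K$. Let $x^\circ$ be a relative interior point of a face of $K$ of codimension two on which $f$ is not constant, and let $\mathcal U$ be a neighbourhood of $x^\circ$. From every initial state, the event
\[
\Big\{X_t\in\mathcal U\text{ for all large }t,\text{ and }f(X_t)\text{ has a finite limit smaller than }\sup_Kf\Big\}
\]
has positive probability. For each $p<1$, its probability exceeds $p$ on a nonempty open set of initial states.

Such a face exists whenever $\nabla f$ and the facet normals of $K$ span a space of dimension at least three. In particular it exists for every nonzero $f$ if $K$ is bounded and $n\ge3$.
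\end{theorem}

\begin{myproof}
The point $x^\circ$ is not optimal, so we may shrink $\mathcal U$ until $\sup_{\mathcal U}f<\sup_Kf$. The face lies in exactly two facets. Their normals and $\nabla f$ are linearly independent, because $f$ is not constant on the face. We can thus choose affine coordinates with $x^\circ=0$ in which, up to an additive constant, $f$ is the function in \eqref{eq:wedge}, while $K$ is contained in the feasible set of \eqref{eq:wedge} and coincides with it near $0$.

Choose $\eps$ so small that $1-b\sqrt\eps>\max(p,0)$, that the closed ball of radius $b\sqrt\eps$ lies in $\mathcal U$, and that the two feasible sets agree on this ball. Start from a state satisfying \eqref{eq:init}, and run the algorithm on both problems with the same samples. A sample rejected for \eqref{eq:wedge} is rejected for $K$. On the event of Proposition~\ref{pr:trap}, every sample accepted for \eqref{eq:wedge} is accepted for $K$. The two runs then coincide forever, which proves the claim on $p$.

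We next show that the set \eqref{eq:init} is reached from any initial state with positive probability. Take $(X^*,C^*)$ from \eqref{eq:target}, and define $\ell_i>0$ by $c(1-c)^{n-i}\ell_i^2=C_{ii}^*$. Consider the path that jumps to $X^*-(\ell_1,\dots,\ell_n)$, stays there for $N$ iterations, and then moves by $\ell_i$ along the $i$-th axis for $i=1,\dots,n$. Since $\ell_i=O(d^2)$, for small $d$ this path is in the interior of $K$ from its first step on. It ends at $X^*$, and the matrix given by \eqref{eq:alg} at its end tends to $C^*$ as $N\to\infty$. Fix a large $N$. All nearby paths then end in the set \eqref{eq:init}, and they have positive probability by Lemma~\ref{lm:tame}.

For the last claim, let $E$ be the orthogonal complement of the facet normals. Its codimension is at least two, so $K$ has faces of codimension two, and each is invariant under translation by $E$. If $f$ is not constant on $E$, any of them will do. Otherwise $K/E$ has dimension at least three and has a vertex. The directions of its edges span the quotient space, so $f$ is not constant on some edge. This edge lies in a face of codimension two.
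\end{myproof}

The failure does not require an ill-conditioned initial matrix. Maximize $[x]_1+[x]_2+d\,[x]_3$ in $\R^3$ subject to $[x]_1\le0$ and $[x]_2\le0$, starting from $(-d,-d,0)$ with isotropic steps of standard deviation $d^2$. Rescaling the third coordinate gives the state \eqref{eq:target} for problem \eqref{eq:wedge}. The probability that the fitness converges to a finite value therefore tends to $1$ as $d\to0$.

\section{Discussion}\label{sec:disc}

The link between the covariance matrix and the constraint angle found in \cite{ch14} does lead to an ES that solves the linear problem with one constraint for every angle. The bound $c\le1/50$ was not optimized. It includes the default rank-one learning rate $2/((n+1.3)^2+1)$ of \cite{tutorial} for $n\ge9$.

Success on that problem does not, however, carry over to linear programs. Under one constraint, the difficulties reported in \cite{cah14,cah15} concern small angles and disappear, for a given angle, when the population is large enough. In Theorem~\ref{th:two}, no angle, population size or constant learning rate removes the failure. It occurs even when $[x]_3$ is maximized subject to $[x]_1\le0$ and $[x]_2\le0$, where the constraints are irrelevant to the objective. The drift responsible for it, exemplified by $\E\ln(1-c+c\Nl^2)=-c^2+O(c^3)$, is of second order in the learning rate and comes from sampling noise. It is absent from continuous-time models \cite{igo} and from infinite-population models \cite{ka26}.

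The results have limits. We give no useful lower bound on the probability of failure from a well-scaled initial state, and we expect it to be very small when $c$ is small. We prove that the fitness converges and that the parent is trapped, but not that the parent itself converges. We have not treated recombination, evolution paths or a separate step-size rule, so neither theorem is a statement about the complete CMA-ES.

The proof suggests two possible remedies. Multiplying $C_t$ at each iteration by a suitable factor $1+O(c^2)$ reverses the sign of $\E N_2$ in Lemma~\ref{lm:needle}. With isotropic steps that are not normal, as considered in \cite{ch14}, the coordinates of a step are dependent, so selection along the needle also acts on its short axes. Whether either change yields an ES that solves every linear program almost surely is open.

\end{document}
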